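# Lagrange Duality for Constrained Sampling: A Convex Constraint Costs Only Logarithmic Factors More Than Its Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract:** In convex optimization, a constraint $\Phi\le0$ can be exchanged for a penalty $\lambda\Phi$. In sampling, this exchange changes the distribution, and correcting it by rejection costs a power of the dimension. We prove that logarithmic factors suffice. For arbitrary convex $V$ and $\Phi$, the density proportional to $e^{-V}$ on $\{\Phi\le0\}$ can be sampled to high accuracy from polylogarithmically many samples of $e^{-V-\lambda\Phi}$ multiplied by Gaussian factors. No smoothness, separability or warm start is needed. Combined with recent unconstrained samplers, this gives $d^{o(1)}$ first-order queries on every body defined by a fixed number of well-conditioned constraints. We also classify the $\ell_p$ balls: a well-conditioned target can be sampled with $d^{o(1)}$ gradient queries for every $p\in[1,\infty]$, whereas $e^{\Omega(d)}$ queries can be necessary for every $p\in(0,1)$.

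**Keywords:** constrained sampling; convex support; Lagrange multiplier; query complexity; stochastic localization

## 1. Introduction

Many distributions in statistics are restricted by a convex inequality. Constrained lasso, bridge and ridge regressions bound a norm of the parameter, and nested sampling [1] restricts a prior to a level set of the likelihood. For point estimation, Lagrange duality makes such a constraint equivalent to a penalty. It is natural to ask whether sampling enjoys a similar equivalence.

Existing guarantees come from three kinds of algorithms. The first kind rejects or projects the moves that leave the domain [2,3]. With a membership oracle, $\tilde O(d^{2.5})$ queries suffice for a truncated Gaussian [3], and nearly $d^2$ are necessary for uniform sampling from a general body [4]. The second kind uses a penalty so steep that violations become rare [5,6], which forces small steps. Finite multipliers are used in [7], where the constraints are imposed in expectation. The third kind builds on the proximal sampler [8–10]. For example, $\tilde O(\sqrt d)$ gradients suffice if Gaussians restricted to the domain can be sampled [9].

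Zhu [11] examined whether a constraint can be imposed without losing the unconstrained rate. That paper gives the bound $\tilde O(d^3\varepsilon^{-2})$ for convex bodies and $\tilde O\{d\log(1/\varepsilon)\}$ for Euclidean balls. The latter requires a warm start and, for fixed curvature bounds, a radius of order at least $d^4$. Its proof centers the ball at the mode, so the constraint is essentially inactive. The extension to $\ell_p$ balls maps them to the Euclidean ball without transforming the density, and hence targets a different distribution in general.

Meanwhile, the unconstrained rate has fallen to $d^{1/5}$ [12] and then to $d^{o(1)}$ [13,14]. The bounds for active constraints cited above all remain polynomial in $d$.

Our main result reduces sampling under any convex constraint to sampling under its Lagrangian penalty, with polylogarithmic overhead. The key observation is that the probability of accepting a penalized sample is the value of a *one-dimensional log-concave density*. It can therefore be estimated within a constant factor from few samples, even when it is polynomially small. These estimates guide a branching process to the constraint set. We deduce subpolynomial rates for smooth bodies and, using a sampler for coordinatewise penalties, for all convex $\ell_p$ balls. We also show that the $\ell_p$ balls with $p<1$ are exponentially hard.

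Several ingredients are borrowed. Tilting followed by conditioning underlies Boltzmann sampling and probabilistic divide-and-conquer [15,16]. Sampling on a tree from rough weight estimates is due to Sinclair and Jerrum [17], and our branching scheme is in the spirit of [18]. Our tree comes from stochastic localization [19,20], and we estimate normalizing constants by annealing [21]. The sampler for coordinatewise penalties uses auxiliary Gaussian mixtures [22], and its analysis is inspired by the triangular transport argument of [23]. The lower bound uses a standard hidden-bump construction, as in [24].

Section 2 states the problem, Section 3 describes the algorithms, and Section 4 gives the results. Standard facts are collected in Appendix A and the proofs in Appendix B.

**Notation:** We write $|x|$ for the Euclidean norm, $\mathbb B(x,r)$ for a Euclidean ball, $I(\cdot)$ for an indicator, and $W_2$ for the quadratic Wasserstein distance. The letters $c,C$ denote positive universal constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. For a probability measure $\rho$ and a finite measure $\pi$, let $\mathrm{KL}(\rho\|\pi)=\int\log(d\rho/d\pi)\,d\rho$. Throughout, $d\ge2$ and $\varepsilon\in(0,1/4)$.

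## 2. Preliminaries and Problem Set-Up

### 2.1. Unconstrained Sampling

A query to a function returns its exact value and gradient at one point. As in [13], computation between queries is not counted.

**Assumption 1.** *$U\in C^2(\mathbb R^d)$ and $mI_d\preceq\nabla^2U\preceq LI_d$ for known $L\ge m>0$. We write $\kappa=L/m$.*

We use the following special case of Theorem 1 in [14], which builds on [13]. Under Assumption 1, given a point $x_0$ with $|\nabla U(x_0)|^2\le L$, the density proportional to $e^{-U}$ can be sampled within total variation $\varepsilon$ using at most

$$C_a\,\kappa\,(d\kappa/\varepsilon)^a \tag{1}$$

queries, for every fixed $a>0$. Only Corollary 1 and Theorem 2 depend on this result.

### 2.2. Problem Set-Up

Let $V:\mathbb R^d\to(-\infty,\infty]$ be convex, and let $\Phi$ be a finite convex function on $\mathcal D=\{V<\infty\}$. The target $\Pi^*$ has density

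$$\pi^*(x)\propto e^{-V(x)}I(x\in\mathcal X),\qquad \mathcal X=\{x\in\mathcal D:\Phi(x)\le0\}.$$

The next assumption makes the origin strictly feasible and fixes the scale of the problem. Its parameter enters our bounds only through a logarithm.

**Assumption 2.** *For a known $N\ge d$:*

1. *$V(x)-V(0)\ge|x|^2/N-N$ for all $x$;*
2. *$V\le V(0)+N<\infty$ and $\Phi\le-1/N$ on $\mathbb B(0,1/N)$;*
3. *$-N\le\Phi(x)\le N(1+|x|^2)$ on $\mathcal D$.*

We set $\ell=\lceil C_0\log(N/\varepsilon)\rceil$, where $C_0$ is a sufficiently large universal constant.

For $s,t\ge0$ and $y\in\mathbb R^d$, define the probability density

$$\mu^s_{t,y}(x)\propto\exp\{-V(x)-s\Phi(x)+y^{\mathrm T}x-t|x|^2/2\}. \tag{2}$$

A call to the *penalty oracle* returns an independent $X\sim\mu^s_{t,y}$ together with $\Phi(X)$. The constraint does not appear in (2).

When $(t,y)$ is fixed, we write $\mathbb E^s$ for expectation under $\mu^s=\mu^s_{t,y}$, and we define

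$$Z(s)=\mathbb E^0e^{-s\Phi},\qquad P(s)=\mu^s(\mathcal X),\qquad h^s=\mathbb E^s\{e^{s\Phi}I(\Phi\le0)\}=\frac{P(0)}{Z(s)}. \tag{3}$$

Accepting $X\sim\mu^s$ with probability $e^{s\Phi(X)}I\{\Phi(X)\le0\}$ gives an exact sample of $\mu^0(\cdot\mid\mathcal X)$, and $h^s$ is the acceptance probability. This is not efficient by itself. For a standard Gaussian restricted to $\mathbb B(0,\sqrt d/2)$, the best value of $h^s$ has order $d^{-1/2}$.

We call $s$ *balanced* if $s=0$ and $P(0)\ge1/4$, or if $s>0$ and $1/4\le P(s)\le3/4$. Finally, let

$$T_s=s\Phi(X)+E,$$

where $X\sim\mu^s$ and $E$ is an independent standard exponential variable.

## 3. The Constrained Sampling Algorithms

### 3.1. Estimating the Acceptance Probability

Algorithm 1 estimates $h^\lambda$ at a given $(t,y)$. The universal constant $C_1$ is fixed in Appendix B.2.

**Algorithm 1** The score $\hat h$ at $(t,y)$ for a multiplier $\lambda$

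1. Find a balanced $s$ by bisection, estimating each value of $P$ from $C\ell$ samples.
2. Let $\hat\sigma$ be the median of $C\ell$ independent copies of $|T_s-T_s'|$, where $T_s'$ is an independent copy of $T_s$.
3. Take the grid $\lambda=s_0,\ldots,s_J=s$ of Appendix B.2. For each $j<J$, average $e^{(s_j-s_{j+1})\Phi(X)}$ over $CJ$ samples $X\sim\mu^{s_j}$, and multiply these averages. Let $\hat r$ be the median of $C\ell$ independent such products.
4. Return $\hat h=\hat r/\hat\sigma$ if this is at least $e^{-\ell}/C_1$, and $\hat h=0$ otherwise.

### 3.2. Constrained Sampling via Branching

Algorithm 2 divides the single unlikely acceptance into many likely ones. Let $t_0=0$, $t_1=e^{-\ell}$ and $t_{k+1}=(1+\ell^{-2}/16)t_k$ for $k\ge1$. Let $n=O(\ell^3)$ be the first index with $t_n\ge e^{3\ell}$. Put $b=\lceil6C_1^2\rceil$ and $S=\lceil C\ell n^2\rceil$.

**Algorithm 2** Sampling under a convex constraint

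1. Find a balanced $\lambda$ at $(t,y)=(0,0)$, and put $w=e^{\lambda\Phi}I(\Phi\le0)$. The root is $y=0$ at depth $0$. Compute its score $\hat h_0$.
2. Grow a tree from the root. A node $y$ at depth $k\le n$, with score $\hat h$, makes $b$ independent proposals as follows.
   - Draw $X\sim\mu^\lambda_{t_k,y}$.
   - If $k<n$, propose $y'=y+(t_{k+1}-t_k)X+\sqrt{t_{k+1}-t_k}\,\zeta$ with $\zeta\sim\mathcal N(0,I_d)$. Its score $\hat h'$ is $0$ if $|y'|>e^{4\ell}$, and is otherwise computed by Algorithm 1 at $(t_{k+1},y')$.
   - If $k=n$, propose the *terminal node* $X$, with score $\hat h'=w(X)$.
   - Keep the proposal with probability $\min\{1,\hat h'/(b\hat h)\}$.
3. Discard the tree as soon as it has more than $S$ nodes. Otherwise output each terminal node with probability $1/S$, these choices being mutually exclusive.
4. Repeat Steps 2–3 until there is an output. After $C\ell S$ failures, output $0$.

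### 3.3. Norm-Constrained Domain

The penalty for an $\ell_p$ ball is $\lambda\sum_i|x_i|^p$, which is not uniformly smooth. To handle it, we consider densities

$$\nu(x)\propto\exp\Big\{-F(x)-\sum_ig_i(x_i)\Big\},\qquad 0\preceq\nabla^2F\preceq\eta I_d,\qquad \eta=\ell^{-12}. \tag{4}$$

Here $F\in C^2(\mathbb R^d)$. Each $g_i$ is continuous and $1$-strongly convex on a nondegenerate compact interval, and infinite elsewhere. Let $\mathcal B$ be the product of these intervals.

For $\theta\in\mathbb R^d$, put $F_\theta(x)=F(x)-\theta^{\mathrm T}x$, and let $p_i\propto e^{-g_i(x_i)-\theta_ix_i}$ be a probability density. Appendix B.3 constructs from $p_i$ an interval $J_i'$ and Gaussian functions $q_{ik}$, with centers $x_{ik}\in J_i'$ and standard deviations $\sigma_{ik}\le1/4$. Set $\hat p_i=\max\{\sum_kq_{ik},\ p_iI_{J_i'}\}$.

**Algorithm 3** Sampling with a coordinatewise penalty

Start from any $x\in\mathcal B$, repeat the following round $\ell+1$ times, and output $x$.

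1. Set $\theta=\nabla F(x)$. Then draw a new $x$ from $\prod_ip_i(\cdot\mid J_i')$.
2. Perform the following Gibbs step $4\ell^{12}$ times.
   - Independently for each $i$, choose the label $(c_i,\sigma_i)=(x_{ik},\sigma_{ik})$ with probability $q_{ik}(x_i)/\hat p_i(x_i)$. With the remaining probability, choose $(c_i,\sigma_i)=(x_i,0)$.
   - Draw $z$ from the density proportional to $\exp\{-|z|^2/2-F_\theta(c+\sigma\odot z)\}$, where $\odot$ is the coordinatewise product. Set $x=c+\sigma\odot z$.
3. Project $x$ onto $\mathcal B$.

Each draw of $z$ is an unconstrained problem with condition number at most $2$.

## 4. Theoretical Results

### 4.1. Properties of the Algorithms

**Proposition 1.** *Under Assumption 2, $T_s$ has a log-concave density. If $s$ is balanced, then $h^s\asymp1/\mathrm{sd}(T_s)$.*

**Proposition 2.** *Let Assumption 2 hold, and let $\lambda,t,|y|\le e^{4\ell}$. Algorithm 1 makes $O(\ell^5)$ oracle calls. With probability at least $1-e^{-\ell}$,*

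$$\hat h=0\ \text{ or }\ h^\lambda/C_1\le\hat h\le C_1h^\lambda,\qquad\text{and}\qquad\hat h>0\ \text{ whenever }h^\lambda\ge e^{-\ell}. \tag{5}$$

**Proposition 3.** *Suppose that $d\le e^{\ell/100}$ and $\operatorname{diam}\mathcal B\le e^{\ell/10}$. With exact draws of $z$, the output of Algorithm 3 is within total variation $e^{-\ell/5}$ of (4).*

### 4.2. Query Complexity Bounds

**Theorem 1.** *Under Assumption 2, Algorithm 2 makes at most*

$$C\log^{20}(N/\varepsilon)$$

*calls to the penalty oracle, and its output is within total variation $\varepsilon/2$ of $\Pi^*$. All calls have $s,t,|y|\le(N/\varepsilon)^C$. If each call has total variation error at most $\varepsilon\ell^{-21}$, the output error is at most $\varepsilon$.*

**Remark 1.** *Theorem 1 applies to every convex constraint, including nuclear-norm balls, total-variation balls and the level sets of a log-concave likelihood. Algorithm 2 uses no gradient, projection or other description of the boundary. Apart from oracle calls and scalar random draws, it needs $d\,\mathrm{polylog}(N/\varepsilon)$ arithmetic operations. Running-time bounds for penalized sampling therefore transfer as well.*

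Since $V$ may contain other constraints, Theorem 1 can be iterated.

**Corollary 1.** *Let $V,\Phi_1,\ldots,\Phi_M$ satisfy Assumption 1, each with its own $m$ and $L$ and with condition number at most $\kappa$. Let each pair $(V,\Phi_j)$ satisfy Assumption 2. For every $a>0$, the density proportional to $e^{-V}$ on $\bigcap_j\{\Phi_j\le0\}$ can be sampled within total variation $\varepsilon$ using*

$$C_{a,M}\,\kappa\,(d\kappa/\varepsilon)^a\log^{CM}(N/\varepsilon)$$

*queries in total to $V,\Phi_1,\ldots,\Phi_M$.*

**Remark 2.** *The body in Corollary 1 is unknown to the algorithm, and queries to it are counted. The constraints may exclude all but an exponentially small fraction of the mass of $e^{-V}$.*

We now turn to the norm-constrained domains of [11].

**Theorem 2.** *Let $U$ satisfy Assumption 1, let $p\in[1,\infty]$ and $R>0$, and put $N_0=d+L+m^{-1}+R+R^{-1}+|\nabla U(0)|$. For every $a>0$, the density proportional to $e^{-U}$ on $\{|x|_p\le R\}$ can be sampled within total variation $\varepsilon$ using*

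$$C_a\,\kappa\,(d\kappa/\varepsilon)^a\log^C(N_0/\varepsilon)$$

*queries to $U$. The constants do not depend on $p$.*

**Theorem 3.** *For every $p\in(0,1)$ there is $b_p>0$ with the following property. Let $d$ be even and sufficiently large, and let $R=b_p(d/2)^{1/p}$. Suppose that a randomized algorithm samples $e^{-U}$ on $\{|x|_p\le R\}$ within total variation $1/4$, for every $U\in C^2$ with $\frac23I_d\preceq\nabla^2U\preceq\frac43I_d$ and $|\nabla U(0)|\le d$. Then it makes at least $e^{cd}$ queries in the worst case.*

**Remark 3.** *Theorems 2 and 3 cover every $p\in(0,\infty]$. The complexity changes from exponential to subpolynomial exactly at $p=1$. Table 1 compares our upper bounds with earlier ones. None of ours needs a warm start.*

**Table 1.** Rates in total variation. Logarithms, condition numbers and radii are suppressed, and $a>0$ is arbitrary.

| Domain | Access to the domain | Rate | Source |
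|---|---|---|---|
| Convex body | Projection | $d^5\varepsilon^{-6}$ | [5] |
| Convex body | Projection | $d^3\varepsilon^{-2}$ | [11] |
| Convex body, Gaussian target | Membership | $d^{2.5}$ | [3] |
| Convex body | Restricted Gaussian samples | $d^{1/2}$ | [9] |
| Well-conditioned constraints | Values and gradients | $(d/\varepsilon)^a$ | Corollary 1 |
| $\ell_p$ ball, $1\le p\le\infty$ | Explicit | $(d/\varepsilon)^a$ | Theorem 2 |

## 5. Discussion and Conclusions

Sampling under a convex constraint is no harder, up to logarithmic factors, than sampling the penalized densities (2). In particular, well-conditioned constraints and convex $\ell_p$ balls leave the dimension exponent of the query complexity at zero.

Two questions remain. First, our overhead grows at least exponentially with the number of constraints, and we do not know whether polynomial growth is possible. Second, Theorem 1 does not make a nonsmooth, nonseparable penalty easy to sample. We therefore leave open whether $d^{o(1)}$ gradient queries suffice on every explicitly given convex body. The logarithmic exponents have not been optimized, and we make no claim about practical performance.

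## Appendix A. Some Basics on Log-Concave Distributions

**One-dimensional densities** [25,26]. If $T$ has log-concave density $q$ and distribution function $G$, then

$$c\min(G,1-G)\le\mathrm{sd}(T)\,q\le1,\qquad \mathrm{sd}(T)\le C\,\mathbb E|T|. \tag{A1}$$

**Strong log-concavity** [27]. An $\alpha$-strongly log-concave law $\pi$ satisfies the Poincaré, log-Sobolev and Gaussian concentration inequalities with constant $1/\alpha$. It also satisfies Talagrand's inequality

$$W_2^2(\rho,\pi)\le(2/\alpha)\,\mathrm{KL}(\rho\|\pi). \tag{A2}$$

For bounded continuous $\varphi$ with $\int\varphi\,d\pi=0$, put $\bar\varphi(x)=\inf_y\{\varphi(y)+|x-y|^2/16\}$. Kantorovich duality gives $W_2^2(\rho,\pi)=16\sup_\varphi\int\bar\varphi\,d\rho$. If $\alpha\ge1/8$, the dual form of (A2) gives $\int e^{\bar\varphi}d\pi\le1$ [28].

**Entropy.** For a finite measure $\pi$ and $u\ge0$, define

$$\mathrm{Ent}_\pi u=\inf_{v>0}\int\{u\log(u/v)-u+v\}\,d\pi.$$

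This quantity is increasing in $\pi$. The infimum is attained at the $\pi$-average of $u$, and the integrand is at least $(\sqrt u-\sqrt v)^2$. If a finite space has normalized weights at least $\gamma$, then Theorem A.1 of [29] gives

$$\mathrm{Ent}_\pi u\le C\log(2/\gamma)\inf_v\int(\sqrt u-v)^2d\pi. \tag{A3}$$

**Stochastic localization** [19,20]. Let $X\sim\mu$ and $Y_t=tX+B_t$, where $B$ is an independent Brownian motion. Given $Y$ up to time $t$, the law of $X$ is $\mu_t\propto e^{Y_t^{\mathrm T}x-t|x|^2/2}\mu$. For bounded $w$,

$$d\,\mathbb E_{\mu_t}w=\mathrm{Cov}_{\mu_t}(w,X)^{\mathrm T}(dY_t-\mathbb E_{\mu_t}X\,dt). \tag{A4}$$

The last factor is the increment of a Brownian motion in the filtration of $Y$.

## Appendix B. Proofs

### Appendix B.1. Proof of Proposition 1

If $s=0$, then $T_s=E$ and $h^0=P(0)$, so both claims are immediate. If $s>0$, the density of $T_s$ is

$$q(u)=\mathbb E^s\{e^{s\Phi-u}I(s\Phi\le u)\}=e^{-u}\,\mu^0(s\Phi\le u)/Z(s).$$

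The set $\{(x,u):s\Phi(x)\le u\}$ is convex, so $q$ is log-concave by Prékopa's theorem. Moreover,

$$q(0)=h^s,\qquad \mathbb P(T_s\le0)=P(s)-h^s.$$

The upper bound on $h^s$ follows from (A1). If $h^s\le1/8$, then $\mathbb P(T_s\le0)\in[1/8,3/4]$, and (A1) gives the lower bound. If $h^s>1/8$, the lower bound follows from $\mathrm{sd}(T_s)\ge1$. □

### Appendix B.2. Proof of Proposition 2

*Preliminary bounds.* Put $B=N+t+|y|$. The potential $V(x)-V(0)-y^{\mathrm T}x+t|x|^2/2$ is at most $B$ on $\mathbb B(0,1/N)$, and it is at least $|x|^2/(2N)-B^C$ everywhere. Hence

$$\mu^0\{\mathbb B(0,1/N)\}\ge e^{-B^C},\qquad \mathbb E^0e^{|X|^2/(4N)}\le e^{B^C}. \tag{A5}$$

Let $A(s)=\log\{Z(s)/P(0)\}$, which equals $-\log h^s\ge0$ for $s\ge0$. The function $A$ is convex, and $A'=-\mathbb E^s\Phi\le N$. By (A5) and Assumption 2, $|A|\le B^C$ on $[-1/(4N^2),0]$. Convexity then gives

$$|A'(s)|\le B^C\qquad\text{for }s\ge-1/(8N^2). \tag{A6}$$

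Since $\Phi\ge-N$, it follows that $\mathbb E^s|\Phi|\le B^C$ and $|P'(s)|\le B^C$ for $s\ge0$. Also $1-P(s)\le1/Z(s)\le e^{B^C-s/N}$, so $P(s_{\max})\ge0.9$ for some $s_{\max}=B^C$.

*Step 1.* Estimate each value of $P$ within $0.05$. Return $0$ if the estimate of $P(0)$ is at least $0.3$. Otherwise bisect $[0,s_{\max}]$ until an estimate lies in $[0.3,0.7]$. The left endpoint always has $P\le0.35$, and the right endpoint has $P\ge0.65$. By the Lipschitz bound, the search ends within $C\log B$ rounds, and we cap it there. The result is balanced. By Proposition 1 and (A1),

$$s\le B^C,\qquad h^s\ge B^{-C}. \tag{A7}$$

*Step 2.* By (A1), $|T_s-T_s'|\le\mathrm{sd}(T_s)/8$ with probability at most $1/4$. By Chebyshev's inequality, it exceeds $3\,\mathrm{sd}(T_s)$ with probability at most $2/9$. The median therefore satisfies $\hat\sigma\asymp1/h^s$.

*Step 3.* Choose a monotone grid from $\lambda$ to $s$. Its first and last steps have length at most $e^{-C\ell}$, and its other steps satisfy

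$$|s_{j+1}-s_j|\le\mathrm{dist}(s_j,\{\lambda,s\})/\ell.$$

Geometric spacing from the two ends achieves this with $J=O(\ell^2)$. Each product has mean $Z(s)/Z(\lambda)=h^\lambda/h^s$. By Markov's inequality, the median satisfies $\hat r\le4h^\lambda/h^s$.

Suppose that $h^\lambda\ge e^{-2\ell}$. By (A7) and convexity, $0\le A\le C\ell$ between $\lambda$ and $s$. Thus $|A'(u)|\le C\ell/\mathrm{dist}(u,\{\lambda,s\})$ there. The second moment of $e^{(s_j-s_{j+1})\Phi}$ under $\mu^{s_j}$, divided by its squared mean, is

$$\exp\{A(2s_{j+1}-s_j)-2A(s_{j+1})+A(s_j)\}\le C,$$

where (A6) handles the two end steps. With $CJ$ samples per step, the product has relative variance at most $1/16$. The median then satisfies $\hat r\ge h^\lambda/(2h^s)$.

By Hoeffding's inequality, all the above statements about empirical frequencies and medians hold together with probability at least $1-e^{-\ell}$. On this event, for a universal $C_1\ge1$, we have $\hat r/\hat\sigma\le C_1h^\lambda$, and also $\hat r/\hat\sigma\ge h^\lambda/C_1$ if $h^\lambda\ge e^{-2\ell}$. A nonzero output forces $h^\lambda\ge e^{-\ell}/C_1^2\ge e^{-2\ell}$. This proves (5). □

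### Appendix B.3. Proof of Proposition 3

**The Gaussian components.** Let $p$ be one of the densities $p_i$, translated so that its mode is $0$. Let $J=\{p\ge e^{-\ell}p(0)\}$. Strong log-concavity gives $J\subset[-\sqrt{2\ell},\sqrt{2\ell}]$. It also implies that $|X|$, for $X\sim p$, is stochastically dominated by the modulus of a standard Gaussian. Comparing $\log p$ with its chords from $0$ to the ends of $J$ gives

$$p(J^c)\le2e^{-\ell},\qquad 1/2\le p(0)|J|\le2\ell.$$

Let $r(x)=\mathrm{dist}(x,\partial J)$. By concavity, $|(\log p)'|\le\ell/r$ in $J$.

For $|k|\le\ell^3$, let $x_k\in J$ satisfy $r(x_k)=\frac12|J|(1-\ell^{-2})^{|k|}$, with $x_k$ increasing in $k$. Put $\sigma_k=r(x_k)/\ell^2$ and

$$q_k(x)=c_0\ell^{-3}p(x_k)\,e^{-(x-x_k)^2/(2\sigma_k^2)},\qquad a_k=\int q_k.$$

Let $J'$ be the convex hull of the $x_k$, and let $O_k=\{|x-x_k|>\ell\sigma_k\}$.

Outside $O_k$ we have $p\asymp p(x_k)$, and consecutive centers are at distance $\asymp\sigma_k$. Thus, for a small constant $c_0$, the functions $q=\sum_kq_k$ and $\hat p=\max(q,pI_{J'})$ satisfy

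$$\hat p\le C\ell^3q,\qquad \hat p\le p+\sum_kq_kI_{O_k},\qquad a_k\ge e^{-4\ell},\qquad \sum_ka_k\le2,\qquad p(J'^c)\le3\ell e^{-\ell}. \tag{A8}$$

The sequence $a_k\propto p(x_k)r(x_k)$ is unimodal, because $pr$ is log-concave on $J$.

**Lemma A1.** *Let $|f''|\le\eta$, and suppose that $\pi=e^{-f}p$ is a probability density. Put*

$$\hat\pi=e^{-f}\hat p,\qquad \beta=|f'(0)|,\qquad \delta(\beta)=e^{-\ell/2}+\ell^7\beta^2I(\beta>1/\ell).$$

*For a probability density $\rho=u\hat\pi$, put $K=\mathrm{KL}(\rho\|\hat\pi)$ and $D=\sum_k\mathrm{Ent}_{e^{-f}q_k}u$. Then*

$$W_2^2(\rho,\pi)\le16\{K+\delta(\beta)\},\qquad K\le\ell^{11}D+\delta(\beta),\qquad \pi(J'^c)\le\delta(\beta).$$

**Proof.** We have $|f(x)-f(0)|\le\beta|x|+\eta x^2/2$. The normalization of $\pi$, Gaussian domination and Jensen's inequality give

$$|f(x)|\le C(1+\beta^2)+x^2/4,\qquad \int x^2\pi\le C(1+\beta^2). \tag{A9}$$

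If $\beta\le1/\ell$, then $|f|\le C$ on $[-\ell,\ell]$, so $\pi(J'^c)\le C\ell e^{-\ell}$. Otherwise $\delta(\beta)\ge1$. This proves the third claim.

For the first claim, take $\bar\varphi$ as in Appendix A. It satisfies $\bar\varphi(x)\le x^2/8+C(1+\beta^2)$. By (A8) and (A9),

$$\int e^{\bar\varphi}\hat\pi\le1+e^{C(1+\beta^2)}\sum_k\int_{O_k}e^{3x^2/8}q_k\le1+e^{C(1+\beta^2)-\ell}\le e^{\delta(\beta)}.$$

The Gibbs variational principle gives $\int\bar\varphi\,\rho\le K+\delta(\beta)$. Taking the supremum over $\varphi$ proves the claim.

For the second claim, let $a_k'=\int e^{-f}q_k$, and let $u_k$ be the average of $u$ under $e^{-f}q_k$. We have $K=\mathrm{Ent}_{\hat\pi}u-\log\int\hat\pi$ and $\int\hat\pi\ge\pi(J')$. Monotonicity of entropy and its decomposition over a mixture give

$$K\le C\ell^3\{D+\mathrm{Ent}_{a'}(u_k)\}-\log\pi(J'). \tag{A10}$$

Suppose that $\beta>1/\ell$. By (A9), both $|\log(a_k'/a_k)|$ and $-\log\pi(J')$ are at most $C(\ell+\beta^2)$. Since $\sum_ka_k'u_k\le1$,

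$$\mathrm{Ent}_{a'}(u_k)\le\log\frac{\sum_ka_k'}{\min_ka_k'}\le C(\ell+\beta^2).$$

The claim follows from (A10), because $\ell\le\ell^3\beta^2$.

Suppose that $\beta\le1/\ell$. Then $a_k'\asymp a_k$, and $\int e^{-f}\min(q_j,q_{j+1})\asymp a_j$. Consequently,

$$a_j(\sqrt{u_j}-\sqrt{u_{j+1}})^2\le C\sum_{k=j}^{j+1}\int(\sqrt u-\sqrt{u_k})^2e^{-f}q_k\le C\sum_{k=j}^{j+1}\mathrm{Ent}_{e^{-f}q_k}u.$$

Let $k_*$ maximize $a_k$. Unimodality gives $a_k\le a_j$ for all $j$ between $k$ and $k_*$. By (A3) and the Cauchy–Schwarz inequality along these paths,

$$\mathrm{Ent}_{a'}(u_k)\le C\ell\sum_ka_k(\sqrt{u_k}-\sqrt{u_{k_*}})^2\le C\ell^7D.$$

Substituting into (A10) completes the proof. □

We now pass to $d$ dimensions. Fix $\theta$, and add a constant to $F_\theta$ so that $\nu=e^{-F_\theta}\prod_ip_i$. For $X^*\sim\nu$, define

$$F_i(x_{\le i})=-\log\int e^{-F_\theta}\prod_{j>i}p_j(x_j)\,dx_j,\qquad f_i(v)=F_i(X^*_{<i},v)-F_{i-1}(X^*_{<i}).$$

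Then $\pi_i=e^{-f_i}p_i$ is the law of $X_i^*$ given $X^*_{<i}$, and

$$\sum_if_i(X_i^*)=F_\theta(X^*),\qquad f_i'(X_i^*)=\mathbb E\{\partial_iF_\theta(X^*)\mid X^*_{\le i}\}. \tag{A11}$$

The second derivative $f_i''$ is a conditional mean of $\partial_{ii}F$ minus a conditional variance of $\partial_iF$. The Poincaré inequality therefore gives $-\eta^2\le f_i''\le\eta$.

Let $\beta_i$ be the value of $|f_i'|$ at the mode of $p_i$, and put $\Delta=\sum_i\mathbb E\delta(\beta_i)$.

**Lemma A2.** *After Step 2 of Algorithm 3, the law $\rho$ of $x$ given $\theta$ satisfies $W_2^2(\rho,\nu)\le160\Delta$ and $\|\rho-\nu\|_{\mathrm{TV}}\le4\sqrt\Delta$.*

**Proof.** Put $\hat\nu=e^{-F_\theta}\prod_i\hat p_i$ and $\mathcal F(\rho)=\mathrm{KL}(\rho\|\hat\nu)+\Delta$. Each Gibbs step draws labels $\xi_i=(c_i,\sigma_i)$ and then resamples from $\hat\nu$ given the labels.

*A coupling.* Take any $\rho$ with $\mathcal F(\rho)<\infty$. Construct $(X_i,X_i^*,\xi_i,X_i')$ successively in $i$, conditionally on all earlier variables.

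- Draw $X_i$ from $\rho_i=\rho(\cdot\mid X_{<i})$, optimally coupled with $X_i^*\sim\pi_i$.
- Draw the label $\xi_i$ from $X_i$.
- If the label is the component $k$, draw $X_i'$ from the normalization of $e^{-f_i}q_{ik}$, optimally coupled with the conditional law of $X_i$ given this label. Otherwise set $X_i'=X_i$.

Then $X\sim\rho$ and $X^*\sim\nu$. Let $K_i,D_i$ be the quantities of Lemma A1 for $\rho_i$ and $f_i$. Put $H=\sum_i\mathbb EK_i+\Delta$ and $\bar D=\sum_i\mathbb ED_i$.

The quantity $D_i$ is the average, over labels, of the relative entropy between the two laws coupled in the last item. Lemma A1 and (A2) thus give

$$\mathbb E|X-X^*|^2\le16H,\qquad \mathbb E|X'-X|^2\le2\bar D,\qquad H\le\ell^{11}\bar D+2\Delta. \tag{A12}$$

Let $Y$ be either $X$ or $X'$. Expand $F_\theta(Y)$ and $\sum_if_i(Y_i)$ to first order at $X^*$. Given all variables up to index $i$, the vector $X^*$ has law $\nu(\cdot\mid X^*_{\le i})$, and $Y_i-X_i^*$ is known. By (A11), the constant terms agree and the linear terms have equal expectations. Hence

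$$\Big|\mathbb EF_\theta(Y)-\sum_i\mathbb Ef_i(Y_i)\Big|\le\eta\,\mathbb E|Y-X^*|^2. \tag{A13}$$

The chain rule and (A13) with $Y=X$ give $|\mathcal F(\rho)-H|\le16\eta H$. In particular,

$$0\le W_2^2(\rho,\nu)\le32\mathcal F(\rho). \tag{A14}$$

*One Gibbs step.* Let $\rho'$ be the law after one step. By data processing, $\mathrm{KL}(\rho'\|\hat\nu)$ is at most the relative entropy of the labels. This in turn is at most the relative entropy of $(\xi,X')$ with respect to $\hat\nu$ extended by the label kernel.

In coordinate $i$, the relative entropy of $(\xi_i,X_i')$ with respect to the labeled version of $e^{-f_i}\hat p_i$ equals $K_i-D_i$. The chain rule, convexity and (A13) with $Y=X'$ therefore give

$$\mathcal F(\rho')\le H-\bar D+\eta(32H+4\bar D)\le\Big(1-\frac1{4\ell^{11}}\Big)\mathcal F(\rho)+\frac\Delta{\ell^{11}}.$$

The second inequality uses (A12) and $\eta=\ell^{-12}$.

For the initial product law, (A9) gives $K_i\le C\ell+\delta(\beta_i)$, so $\mathcal F\le Cd\ell+4\Delta$. Since $\Delta\ge de^{-\ell/2}$, after $4\ell^{12}$ steps we have $\mathcal F\le5\Delta$. The Wasserstein bound follows from (A14).

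*Total variation.* Let $\hat Z=\int\hat\nu$. Applying (A14) to $\hat\nu/\hat Z$ gives $\log\hat Z\le\Delta$. Thus $\mathrm{KL}(\rho\|\hat\nu/\hat Z)\le5\Delta$. Also $\hat\nu\ge\nu$ on $\prod_iJ_i'$, and this set has $\nu$-mass at least $1-\Delta$. Hence $\|\hat\nu/\hat Z-\nu\|_{\mathrm{TV}}\le2\Delta$. Pinsker's inequality gives the claim when $\Delta\le1$, and the claim is trivial otherwise. □

**Proof of Proposition 3.** It remains to show that the updates of $\theta$ make $\Delta$ small. Define

$$\mathcal E(\theta)=\sum_i\mathbb E\Big(|\partial_iF(X^*)-\theta_i|-\frac1{4\ell}\Big)_+^2.$$

By (A11), $\int f_i'\pi_i=\mathbb E\{\partial_iF(X^*)-\theta_i\mid X^*_{<i}\}$. By (A9), its modulus is at least $\beta_i-C\eta(1+\beta_i)$. When $\beta_i>1/\ell$, this is at least $\beta_i/4+1/(4\ell)$. Jensen's inequality gives

$$\Delta\le de^{-\ell/2}+16\ell^7\mathcal E(\theta).$$

Let $x$ be the point at the end of a round, and let $\theta'=\nabla F(x)$. Projection onto $\mathcal B$ increases neither of the distances in Lemma A2. Couple $x$ optimally with $X^{**}\sim\nu$, independently of $X^*$. By Gaussian concentration, each $\partial_iF(X^*)-\partial_iF(X^{**})$ is sub-Gaussian with variance parameter $2\eta^2$. Therefore

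$$\mathbb E\{\mathcal E(\theta')\mid\theta\}\le320\eta^2\Delta+de^{-\ell}\le\tfrac14\mathcal E(\theta)+de^{-\ell/2}.$$

Initially $\mathcal E\le e^{\ell/5}$, so $\mathbb E\mathcal E\le2de^{-\ell/2}$ in the last round. By Lemma A2, the output error is at most $4(33\ell^7d)^{1/2}e^{-\ell/4}\le e^{-\ell/5}$. □

### Appendix B.4. Proof of Theorem 1

Fix a balanced multiplier $\lambda$ at the root. Let $\mathbb P$ be the law of $(X,Y)$, where $X\sim\mu^\lambda_{0,0}$ and $Y_t=tX+B_t$. Put $\mu_t=\mu^\lambda_{t,Y_t}$ and $h_t=\mathbb E_{\mu_t}w$. A single line of proposals in Algorithm 2 has the $\mathbb P$-law of $(Y_{t_1},\ldots,Y_{t_n},X)$.

Let $\mathbb Q=\{w(X)/h_0\}\mathbb P$. Under $\mathbb Q$, we have $X\sim\Pi^*$, and $B$ is still an independent Brownian motion. Since $\mu^\lambda_{0,0}\le e^{N^C}\mu^0_{0,0}$, the bounds (A5) and (A7) give

$$\lambda,\quad 1/h_0,\quad \mathbb E_{\mathbb P}|X|^2,\quad \mathbb E_{\mathbb Q}|X|^2\ \le\ N^C\le e^{\ell/10}. \tag{A15}$$

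Call a path *good* if it satisfies the following conditions:

- $h_{t_k}\ge e^{-\ell}$ and $|Y_{t_k}|\le e^{4\ell}$ for all $k\le n$;
- $h_{t_{k+1}}\le6h_{t_k}$ for all $k<n$;
- $w(X)\le6h_{t_n}$.

**Lemma A3.** *A path is good with $\mathbb Q$-probability at least $1-e^{-\ell/4}$.*

**Proof.** The bounds on $Y_{t_k}$ fail with probability at most $Cne^{-\ell}$, by (A15) and Markov's inequality. Let $\tau$ be the first time at which $h_t\le e^{-\ell}$. Optional stopping gives $\mathbb Q(\tau\le t_n)\le e^{-\ell}/h_0$.

*The first step.* On the event $\{h_{t_1}>2h_0\}$, the $\mathbb Q$-density of $Y_{t_1}$ is at least twice its $\mathbb P$-density. The $\mathbb Q$-probability of this event is thus at most twice the total variation distance between the two laws of $Y_{t_1}$. Comparing each law with $\mathcal N(0,t_1I_d)$ bounds this probability by

$$\sqrt{t_1}\,(\mathbb E_{\mathbb P}|X|+\mathbb E_{\mathbb Q}|X|)\le2e^{-0.4\ell}.$$

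*The middle steps.* Under $\mathbb Q$, the posterior law of $X$ is $\pi_t=w\mu_t/h_t$. Put $v_t=\mathbb E_{\pi_t}X-\mathbb E_{\mu_t}X$. By (A4) and Itô's formula,

$$d\log h_t=v_t^{\mathrm T}d\tilde B_t+\tfrac12|v_t|^2dt$$

for a $\mathbb Q$-Brownian motion $\tilde B$. The law $\mu_t$ is $t$-strongly log-concave, and $w\le1$. Hence (A2) gives

$$|v_t|^2\le\frac2t\,\mathrm{KL}(\pi_t\|\mu_t)\le\frac2t\log\frac1{h_t}\le\frac{2\ell}t\qquad(t\le\tau).$$

For $k\ge1$, the stopped process has quadratic variation at most $1/(8\ell)$ on $[t_k,t_{k+1}]$. By the exponential martingale inequality, its increment exceeds $1$ with probability at most $e^{-\ell}$.

*The last step.* Put $\gamma=e^{-\ell/2}$. Convexity and Assumption 2 give $V\{(1-\gamma)x\}\le V(x)+\gamma N$. A change of variables yields

$$\Pi^*\{(1-\gamma)\mathcal X\}\ge(1-\gamma)^de^{-\gamma N}\ge1-2N\gamma.$$

If $X\in(1-\gamma)\mathcal X$, then $\mathbb B(X,\gamma/N)\subset\mathcal X$. On this ball $-N\le\Phi\le0$, so convexity gives $|\Phi(x)-\Phi(X)|\le N^2|x-X|/\gamma$. By (A15), $w\ge w(X)/e$ on $\mathbb B(X,e^{-\ell})$.

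Under $\mathbb P$, the variable $X$ has conditional law $\mu_{t_n}$, whose covariance has trace at most $d/t_n$. The mass that $\mu_{t_n}$ places outside $\mathbb B(X,e^{-\ell})$ therefore has $\mathbb P$-mean at most $2de^{-\ell}$. It exceeds $1/2$ with $\mathbb Q$-probability at most $4de^{-\ell}/h_0$. Outside these exceptional events, $h_{t_n}\ge w(X)/(2e)$.

Summing the failure probabilities proves the lemma. □

**Proof of Theorem 1.** The algorithm computes at most $C\ell S^2=O(\ell^{15})$ scores, so it makes $O(\ell^{20})$ calls. The bounds on their parameters follow from (A7).

By Appendix B.2, at a cost of $C\ell^{15}e^{-\ell}$ in total variation, we may assume that $\lambda$ is balanced and replace every score violating (5) by its true value. We condition on $\lambda$ and $\hat h_0$.

*The terminal nodes.* First grow the tree without discarding it. The expected number of terminal nodes in a set $G$ is

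$$\mathcal M(G)=\mathbb E_{\mathbb P}\Big[I(X\in G)\prod_{k=0}^n\min\Big(b,\frac{\hat h_{k+1}}{\hat h_k}\Big)\Big].$$

Here $\hat h_k$ is the score at depth $k$, $\hat h_{n+1}=w(X)$, and the product is zero if a score vanishes. The product is always at most $w(X)/\hat h_0$. By (5) and the choice of $b$, equality holds on good paths. Lemma A3 gives

$$\mathcal M\le\frac{h_0}{\hat h_0}\Pi^*,\qquad \mathcal M(\mathbb R^d)\ge\frac{h_0}{\hat h_0}(1-e^{-\ell/4}). \tag{A16}$$

*The size of the tree.* Consider a kept node at depth $k$. The same telescoping argument bounds its expected number of descendants at depth $j$ by $\mathbb E_{\mathbb P}(\hat h_j\mid Y_{t_k})/\hat h_k$. This is at most $C_1^2$, by (5) and the martingale property of $h_t$. Every kept node thus has expected subtree size at most $Cn$.

Let $\Sigma$ be the size of the tree. Reveal the offspring of one node at a time, and consider the Doob martingale of $\Sigma$. It equals the number of processed nodes plus the expected subtree sizes of the waiting nodes. Its initial value and its increments are bounded by $Cn$. If $\Sigma>j$, its value after $j$ steps is at least $j$. Azuma's inequality gives

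$$\Pr(\Sigma>j)\le e^{-cj/n^2}\qquad(j\ge Cn).$$

With a sufficiently large constant in $S$, we obtain $\mathbb E\{\Sigma\, I(\Sigma>S)\}\le e^{-\ell}$.

*The output.* By (A16), one attempt produces a subprobability law that is at most $\{h_0/(S\hat h_0)\}\Pi^*$. Its mass is at least a fraction $1-2e^{-\ell/4}$ of the mass of this upper bound. Conditional on success, the output is therefore within $2e^{-\ell/4}$ of $\Pi^*$.

Each attempt succeeds with probability at least $c/S$, so all attempts fail with probability at most $e^{-\ell}$. The total error is at most $\varepsilon/2$. The statement about approximate oracles follows by coupling the $O(\ell^{20})$ calls with exact ones. □

### Appendix B.5. Proof of Corollary 1

Absorb the first $M-1$ constraints into $V$ by setting it to $+\infty$ where they fail, and apply Theorem 1 to $\Phi_M$. Each oracle call is a problem with $M-1$ constraints that satisfies Assumption 2 with parameter $(N/\varepsilon)^C$.

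By induction, the problem reduces to $C_M\ell^{20M}$ samples, each of accuracy $c_M\varepsilon\ell^{-21M}$, from potentials

$$\Psi(x)=V(x)+\sum_js_j\Phi_j(x)-y^{\mathrm T}x+t|x|^2/2,\qquad s_j,t\ge0.$$

Every such $\Psi$ has known curvature bounds with ratio at most $\kappa$. Assumption 2 gives $\Psi(0)-\inf\Psi\le e^{C_M\ell}$. Hence $C_M\kappa\ell$ gradient descent steps provide the initial point required by (1). Applying (1) with exponent $\min(a,1)$ proves the corollary. □

### Appendix B.6. Proof of Theorem 2

Let $V=U$ on $[-R,R]^d$ and $V=+\infty$ elsewhere. For $p<\infty$, take $\Phi(x)=\sum_i|x_i/R|^p-1$. For $p=\infty$, take $\Phi=-1$. On the cube, $-1\le\Phi\le|x|_1/R-1$. Assumption 2 therefore holds with $N=N_0^C$, uniformly in $p$.

By Theorem 1, it suffices to draw $O(\ell^{20})$ samples from densities of the form

$$\mu\propto\exp\Big\{-U(x)-\sum_i\psi_i(x_i)\Big\}\quad\text{on }[-R,R]^d,$$

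with known continuous convex functions $\psi_i$.

We use the proximal sampler [8] with step size $\tau=\eta/L$, started at $0$. From $x$, it draws $y\sim\mathcal N(x,\tau I_d)$, and then draws from the density proportional to $\mu(x')e^{-|x'-y|^2/(2\tau)}$. This chain preserves $\mu$.

By the log-Sobolev inequality and (A2), the second law is a $(1+m\tau)^{-1}$-Lipschitz function of $y$ in $W_2$. Each step thus contracts $W_2$ by this factor. One further step converts a Wasserstein error $r$ into a total variation error at most $r/(2\sqrt\tau)$. Therefore $C\kappa\ell^{13}$ steps give error $e^{-\ell}$.

After rescaling by $\sqrt\tau$, each conditional density has the form (4), with $F(x)=U(\sqrt\tau x)$. Its box has diameter $2R\sqrt{d/\tau}\le e^{\ell/10}$, so Proposition 3 applies. The error per oracle call is at most $C\kappa\ell^{13}e^{-\ell/5}$, and these errors sum to at most $\varepsilon/4$.

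Altogether, there are at most $C\kappa\ell^{46}$ draws of $z$. In each draw, $c\in\mathcal B$, and $\theta$ is the gradient of $F$ at a point of $\mathcal B$. The gradient of the potential at $z=0$ thus has norm at most $\eta\operatorname{diam}\mathcal B$. After $O(\ell)$ gradient descent steps, we apply (1) with condition number $2$ and accuracy $c\varepsilon/(\kappa\ell^{46})$. Each query costs one query to $U$. Summing the costs and errors completes the proof. □

### Appendix B.7. Proof of Theorem 3

The function $(t-t^2/2)/t^p$ on $(0,\infty)$ attains its maximum $\lambda_*>0$ at $t_*=2(1-p)/(2-p)\in(0,1)$. Hence

$$(t-1)^2/2\ge1/2-\lambda_*|t|^p\qquad(t\in\mathbb R),$$

with equality at $0$ and $t_*$.

Write $b=b_p$, and put

$$\mathcal X=\Big\{x:\sum_i|x_i/b|^p\le d/2\Big\},\qquad U_0(x)=\frac12\sum_i(x_i-b/t_*)^2.$$

Summing the scalar inequality with $t=t_*x_i/b$ shows that every point $x_G=b\mathbf 1_G$, with $G\subset\{1,\ldots,d\}$ and $|G|=d/2$, minimizes $U_0$ on $\mathcal X$. Denote the minimum by $U_{\min}$.

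By the Gilbert–Varshamov bound, there is a family of $e^{cd}$ such sets whose pairwise symmetric differences have size at least $d/4$. The balls $\mathbb B_G=\mathbb B(x_G,r)$, with $r=b\sqrt d/5$, are then disjoint. Define

$$U_G(x)=U_0(x)-\frac{r^2}{18}\Big(1-\frac{|x-x_G|^2}{r^2}\Big)_+^3.$$

The Hessian of $(1-|z|^2)_+^3$ has norm at most $6$, so $U_G$ satisfies the curvature bounds. Also $|\nabla U_G(0)|=b\sqrt d/t_*\le d$ for large $d$.

We claim that the target for $U_G$ gives $\mathbb B_G$ probability at least $0.9$. First,

$$\operatorname{vol}\mathcal X\le e^{d/2}\Big(\int e^{-|t/b|^p}dt\Big)^d=(C_pb)^d.$$

The integral of $e^{-U_G}$ over $\mathcal X\setminus\mathbb B_G$ is therefore at most $e^{-U_{\min}}(C_pb)^d$.

Next, take $0<\gamma'\le\gamma<1/10$ with $\gamma'^p\le1-(1-\gamma)^p$. The box

$$\prod_{i\in G}[(1-2\gamma)b,(1-\gamma)b]\times\prod_{i\notin G}[0,\gamma'b]$$

lies in $\mathcal X$, within distance $2\gamma b\sqrt d$ of $x_G$. We have $U_G(x_G)=U_{\min}-b^2d/450$ and $|\nabla U_G(x_G)|\le b\sqrt d/t_*$. For a small $\gamma$ depending only on $p$, it follows that $U_G\le U_{\min}-b^2d/900$ on the box. The integral over the box is then at least $e^{-U_{\min}}(\gamma'be^{b^2/900})^d$. A sufficiently large $b=b_p$ proves the claim.

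Run an algorithm with $q$ queries on $U_0$, and choose $G$ uniformly and independently from the family. The queries and the output meet at most $q+1$ of the disjoint balls. If they miss $\mathbb B_G$, the run on $U_G$ with the same random seed is identical.

Thus, for some $G$, the output on $U_G$ lies in $\mathbb B_G$ with probability at most $(q+1)e^{-cd}$. Accuracy $1/4$ requires this probability to be at least $0.65$. This proves the theorem, after decreasing $c$. □
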